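# Finite Termination of the Singular Value Thresholding Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

For small step sizes, the singular value thresholding algorithm is known to converge if and only if the step sizes have an infinite sum. This paper asks whether that condition remains necessary when the step sizes are unrestricted, and finds that it almost never does. If the $m$ positive singular values of the measurement operator are distinct, then for all data and every threshold, finitely many positive step sizes lead exactly to the solution. For generic data, $m+1$ steps suffice, and this number cannot be lowered. For the linearized Bregman iteration, finite termination is possible on every instance. The same holds for every matrix instance, including ordinary matrix completion, if the thresholding may be skipped in some iterations. The step sizes depend on the data. The proofs combine a topological perturbation of Richardson's iteration with inductions on the dimension.

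**Keywords:** singular value thresholding, linearized Bregman iteration, finite termination, step sizes, controllability

**AMS Subject Classifications:** 90C25, 65K05, 93B05

## 1 Introduction

Recovering a low-rank matrix from linear measurements is a basic task in signal processing and machine learning, and the singular value thresholding (SVT) algorithm of Cai, Candès and Shen [4] is one of its standard tools. Given a linear map $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$, data $b\in\mathbb R^m$ and positive step sizes $\{\delta_k\}$, it starts from $X^1=Y^1=0$ and computes

$$
\begin{cases}Y^{k+1}=Y^k+\delta_k\mathcal A^*(b-\mathcal A(X^k)),\\ X^{k+1}=\mathcal D_\tau(Y^{k+1}).\end{cases}\tag{1}
$$

Here $\tau>0$, and $\mathcal D_\tau$ replaces each singular value $\sigma$ of a matrix by $(\sigma-\tau)_+$. The aim is to find the unique solution $X^\star$ of

$$
\min_X\ \Big[\Psi(X):=\tau\|X\|_*+\frac12\|X\|_F^2\Big]\quad\text{subject to}\quad\mathcal A(X)=b.\tag{2}
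$$

When every matrix in the range of $\mathcal A^*$ is diagonal, (1) is the linearized Bregman iteration of compressive sensing [13].

Lei and Zhou [9] characterized the convergence of (1) for $b\ne0$ and $\sup_k\delta_k<\frac1{2\|\mathcal A\|^2}$. The Bregman distance to $X^\star$ is then positive at every iteration, and it tends to zero if and only if $\sum_k\delta_k=\infty$. Some upper bound on the step sizes is clearly needed for sufficiency. We ask whether it is needed for necessity: *can SVT converge with summable step sizes?* Proposition 5 below shows that this happens only if some iterate equals $X^\star$. The question is therefore whether the choice of one scalar per iteration can turn SVT into an exact, finite method for the nonsmooth problem (2).

For $\tau=0$ the answer is classical. Then (1) is Richardson's iteration, which terminates once the reciprocals of the eigenvalues of $\mathcal A\mathcal A^*$ have been used as step sizes (see [14], and [6] for its reachable sets). The nonlinear termination results known to us work differently. The Bregman iteration [13] and the adaptive inverse scale space method [3] solve an optimization subproblem in each iteration. The reflection method of Motzkin and Schoenberg [11] relies on a solution set with interior points, whereas the dual solutions of (2) lie in a hyperplane when $b\neq0$. Long steps are known to accelerate gradient descent [1, 5], but those results give rates of convergence. Closest in spirit, Mudrik, Kaminer and Khargonekar [12] treat the instance-dependent choice of a first-order method as a minimum-time control problem. Their class of methods contains the conjugate gradient method, and so has more freedom than (1).

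We show that SVT can be made to terminate for almost every $\mathcal A$, whatever $b$ and $\tau$ are. No strict complementarity or uniqueness of the dual solution is required, and the bound on the number of steps depends only on $m$. For generic data, the thresholding costs exactly one step more than Richardson's iteration in the worst case. Two further results cover operators with repeated singular values. One of them rests on a fact of independent interest: gradient descent can be made to terminate on every differentiable convex piecewise quadratic function that has a minimizer.

## 2 Main Results

Replacing $\mathbb R^m$ by the range of $\mathcal A$, and $b$ by its orthogonal projection onto that range, does not change (1). We therefore assume throughout that $\mathcal A$ is onto. Let $\mu_1\ge\dots\ge\mu_m>0$ be the eigenvalues of $Q=\mathcal A\mathcal A^*$, with orthonormal eigenvectors $u_1,\dots,u_m$. We say that SVT **can terminate in $T$ steps** if there are $\delta_1,\dots,\delta_T>0$ for which $X^{T+1}=X^\star$. All later iterates then equal $X^\star$, whatever step sizes follow.

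The first main result concerns operators with distinct singular values.

**Theorem 1.** *Let $\tau>0$ and $\mu_1>\dots>\mu_m$.*

*(a) For every $b$, SVT can terminate in $m(m+3)/2$ steps.*

*(b) If $\langle b,u_i\rangle\ne0$ for all $i$, then SVT can terminate in $m+1$ steps. More precisely, for every $\varepsilon>0$ and every sufficiently large $\delta_1$, one has $X^{m+2}=X^\star$ for some positive step sizes satisfying*

$$|\delta_{i+1}-1/\mu_i|\le\varepsilon,\qquad i=1,\dots,m.$$

*(c) For every $m\ge2$, there is an instance satisfying the hypotheses of (b) on which SVT cannot terminate in $m$ steps.*

Part (c) is Proposition 7 in Section 3, and parts (a) and (b) are derived from Proposition 9 in Section 4.

The hypotheses of (b) hold almost surely for Gaussian measurements $b=\mathcal A(M)$ of any fixed $M\ne0$. They also hold for weighted matrix completion, $\mathcal A(X)=(w_{ij}X_{ij})_{(i,j)\in\Omega}$, when the positive weights are distinct and no observed entry vanishes. The weights do not affect $X^\star$. If they are close to $1$, all steps after the first can be taken in the usual range $(0,2/\|\mathcal A\|^2)$.

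The second main result makes no assumption on the spectrum of $Q$. It involves the dual objective of (2),

$$G(\lambda)=\frac12\|\mathcal D_\tau(\mathcal A^*\lambda)\|_F^2-\langle b,\lambda\rangle,\qquad\lambda\in\mathbb R^m.$$

**Theorem 2.** *SVT can terminate in finitely many steps in each of the following cases.*

*(a) The range of $\mathcal A^*$ consists of diagonal matrices. This covers every instance of the linearized Bregman iteration.*

*(b) $G$ is twice differentiable at a minimizer, and its Hessian there has $m$ distinct positive eigenvalues.*

The third main result covers all instances, at the price of one binary choice per iteration. We call iteration $k$ **unthresholded** if it uses $Y^k$ in place of $X^k$ in the first line of (1).

**Theorem 3.** *For every $\mathcal A$, $b$ and $\tau$, there is a sequence of $T\le(m+2)5^m$ iterations with positive step sizes, each either ordinary or unthresholded, such that $\mathcal D_\tau(Y^{T+1})=X^\star$.*

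Theorems 2 and 3 are proved in Section 5.

All three theorems are existence results, and we do not claim that the step sizes are easier to compute than $X^\star$. We also do not know whether unthresholded iterations can always be avoided. In particular, for unweighted matrix completion with the unmodified algorithm, Theorem 2 gives only sufficient conditions.

## 3 Necessary Conditions for Termination

We work with the dual variable. A **step of size $\delta$** for a differentiable function $f$ is the map $x\mapsto x-\delta\nabla f(x)$. Norms of vectors are Euclidean unless indicated otherwise.

**Lemma 4.** *(a) The function $G$ is convex, and its gradient*

$$\nabla G(\lambda)=\mathcal A(\mathcal D_\tau(\mathcal A^*\lambda))-b$$

*is $\|\mathcal A\|^2$-Lipschitz. Moreover, $Y^k=\mathcal A^*\lambda^k$, where $\lambda^1=0$ and $\lambda^{k+1}=\lambda^k-\delta_k\nabla G(\lambda^k)$.*

*(b) $X^k=X^\star$ if and only if $\nabla G(\lambda^k)=0$.*

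*(c) Let $f$ be convex, with an $L$-Lipschitz gradient and a minimizer. A step of size at most $1/L$ does not increase the distance to any minimizer, and repeated steps of size $1/L$ converge to a minimizer.*

Part (a) is in [4, 9], and part (c) is standard [2]. For part (b), note that $\nabla G(\lambda^k)=\mathcal A(X^k)-b$. Since $\mathcal A^*\lambda^k\in\partial\Psi(X^k)$ by [9, Lemma 4], a feasible iterate is optimal.

We first show that termination is the only way in which the necessary condition of [9] can fail.

**Proposition 5.** *If $X^k\to X^\star$ and $\sum_k\delta_k<\infty$, then $X^k=X^\star$ for all large $k$. If $b\ne0$, this requires some $\delta_k\ge1/\|\mathcal A\|^2$.*

*Proof.* The Lipschitz property of $\nabla G$ gives

$$\|\nabla G(\lambda^{k+1})\|\ge(1-\delta_k\|\mathcal A\|^2)\|\nabla G(\lambda^k)\|.\tag{3}$$

By summability, the factors $1-\delta_k\|\mathcal A\|^2$ are positive from some index $k_0$ on, and their product over $k\ge k_0$ is positive. Since $\nabla G(\lambda^k)\to0$, we get $\nabla G(\lambda^{k_0})=0$. If all the factors are positive, we may take $k_0=1$, which gives $b=0$. □

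The lower bound on the number of steps uses an example with two measurements, constructed in the appendix.

**Lemma 6.** *There is a diagonal instance with $m=2$, $\tau=\frac12$, $b=(6,0)$ and $\|\mathcal A\|^2<18$ that satisfies the hypotheses of Theorem 1(b), and whose dual objective $G_0$ has the following properties.*

*(a) $G_0$ has a unique minimizer $z^\star$, and $\nabla G_0(t,0)=-b$ for $0\le t\le1$.*

*(b) For some $\gamma>0$, the function $\chi(z)=\det(\nabla G_0(z),z-z^\star)$ satisfies $\chi(t,0)\ge\gamma(1+t)^2$ for all $t\ge0$.*

**Proposition 7.** *For every $m\ge2$, there is an instance satisfying the hypotheses of Theorem 1(b) on which every terminating sequence has at least $m+1$ steps.*

*Proof.* Fix $0<\eta<1/18$. For each $j=3,\dots,m$, add to the instance of Lemma 6 a new diagonal entry and a measurement equal to $\sqrt{\nu_j}$ times that entry. Take $\nu_j=3^j/\eta$ and $b_j=\sqrt{\nu_j}$. The new eigenvalues $\nu_j$ of $Q$ are distinct and exceed $18$, so the hypotheses of Theorem 1(b) still hold.

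The iteration splits into gradient descent for $G_0$ and the scalar iterations

$$y\mapsto y+\delta\nu_j\big(1-\mathcal D_{1/2}(y)\big),\qquad j=3,\dots,m.$$

Each scalar iteration starts at $0$ and has the unique fixed point $3/2$. A step that carries $y\ne3/2$ to this point satisfies

$$\delta\nu_j=\frac{3/2-y}{1-\mathcal D_{1/2}(y)}\in[1,2].$$

The intervals $[1/\nu_j,2/\nu_j]$ are disjoint. Hence a terminating sequence contains $m-2$ distinct steps, one in each interval. We call these steps short. Their sum is at most $\eta$.

Suppose that the sequence has at most $m$ steps, so that at most two are not short. Consider the step at which the planar iterate first reaches $z^\star$, and let $z$ be the point from which that step is taken. Then $\chi(z)=0$. By (3) applied to $G_0$, this step has size at least $1/18$, so it is not short. Thus at most one earlier step is not short.

By Lemma 6(a), the initial short steps stay on the segment $[0,6\eta]\times\{0\}$, and the next step is again parallel to $b$. Therefore $z$ is obtained from some point $(t,0)$, $t\ge0$, by short steps only. Lemma 4(c) gives

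$$\|z-z^\star\|\le\|(t,0)-z^\star\|,\qquad\|z-(t,0)\|\le18\eta\,\|(t,0)-z^\star\|.$$

Both columns of the determinant defining $\chi$ are Lipschitz and vanish at $z^\star$. Consequently,

$$\chi(t,0)=\chi(t,0)-\chi(z)\le C\eta(1+t)^2$$

with an absolute constant $C$. For $\eta<\gamma/C$, this contradicts Lemma 6(b). □

## 4 Sufficiency of $m+1$ Steps

The singular values of $Y-\mathcal D_\tau(Y)$ are at most $\tau$. Hence

$$\nabla G(\lambda)=Q\lambda-r(\lambda),\qquad\text{where $r$ is continuous and bounded on }\mathbb R^m.\tag{4}$$

In particular, $G$ is coercive. After one long step, $r$ is small relative to the iterate, and Richardson's step sizes can be adjusted to compensate for it exactly. Absorbing a bounded nonlinearity by a fixed point theorem is a familiar idea for systems with additive controls [10]. Here the controls act multiplicatively, and the long first step is what gives them enough influence.

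We use the Poincaré–Miranda theorem [8]. It states that a continuous map $h$ from a box in $\mathbb R^s$ to $\mathbb R^s$ has a zero if, for each $i$, the component $h_i$ is nonpositive on one of the two faces orthogonal to the $i$th axis and nonnegative on the other.

**Lemma 8.** *Let $\nu_1,\dots,\nu_s$ be distinct positive numbers, and let $\varepsilon>0$ be so small that the intervals $[1/\nu_i-\varepsilon,1/\nu_i+\varepsilon]$ are disjoint subsets of $(0,\infty)$. Let $B$ be their product, and put*

$$p_\delta(t)=\prod_{j=1}^s(1-\delta_jt),\qquad\delta\in B.$$

*There is $\kappa>0$ such that, for all continuous functions $e_i:B\to[-\kappa,\kappa]$, the system $p_\delta(\nu_i)=e_i(\delta)$, $i=1,\dots,s$, has a solution in $B$.*

*Proof.* For $j\ne i$, the factor $1-\delta_j\nu_i$ has constant sign on $B$ and is bounded away from zero. The factor $1-\delta_i\nu_i$ equals $\mp\varepsilon\nu_i$ on the faces $\delta_i=1/\nu_i\pm\varepsilon$. So $p_\delta(\nu_i)$ has opposite signs on these two faces, and its modulus there is at least some $\kappa>0$. The Poincaré–Miranda theorem applies to $h_i(\delta)=p_\delta(\nu_i)-e_i(\delta)$. □

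In the rest of this section, coordinates and supports refer to the basis $u_1,\dots,u_m$. The next result says that the nonzero coordinates of the residual can be steered to any prescribed values.

**Proposition 9.** *Assume $\mu_1>\dots>\mu_m$. Let $g=\nabla G(\lambda)\ne0$ have support $I$, let $W>0$, and let $B$ be a box as in Lemma 8 for the numbers $\{\mu_i\}_{i\in I}$. Denote by $\lambda^+(R,\delta)$ the point obtained from $\lambda$ by a step of size $R$ followed by the $|I|$ steps listed in $\delta\in B$. If $R$ is sufficiently large, then for every $w\in[-W,W]^I$ there is $\delta\in B$ such that*

$$\big(\nabla G(\lambda^+(R,\delta))\big)_i=w_i,\qquad i\in I.$$

*Proof.* The first step leads to $\lambda-Rg$. By (4), each later step has the form $x\mapsto x-\delta_jQx+\delta_jr(x)$. Hence

$$\lambda^+(R,\delta)-p_\delta(Q)(\lambda-Rg)$$

is bounded uniformly in $R>0$ and $\delta\in B$. Applying (4) once more gives

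$$\big(\nabla G(\lambda^+(R,\delta))\big)_i=-R\mu_ig_i\,p_\delta(\mu_i)+\xi_i(R,\delta),$$

where $\xi_i$ is continuous and bounded. The required equations are therefore

$$p_\delta(\mu_i)=\frac{\xi_i(R,\delta)-w_i}{R\mu_ig_i},\qquad i\in I.$$

For large $R$, the right-hand sides have modulus at most $\kappa$, uniformly in $w$ and $\delta$. Lemma 8 provides a solution. □

*Proof of Theorem 1(a) and (b).* For (b), apply Proposition 9 with $\lambda=0$, $g=-b$ and $w=0$, and use Lemma 4(b).

For (a), suppose that the current gradient has support $I\ne\emptyset$. We claim that $|I|+1$ further steps can either make the gradient zero or make its support strictly contain $I$.

Fix $R$ as in Proposition 9 with $W=1$. For each $l\in\mathbb N$, choose $\delta^{(l)}\in B$ for which all coordinates of the final gradient indexed by $I$ equal $1/l$. If, for some $l$, that gradient has a nonzero coordinate outside $I$, then its support strictly contains $I$. Otherwise

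$$\|\nabla G(\lambda^+(R,\delta^{(l)}))\|=\sqrt{|I|}/l\qquad\text{for all }l.$$

Any cluster point $\delta$ of $\{\delta^{(l)}\}$ in the compact box $B$ then satisfies $\nabla G(\lambda^+(R,\delta))=0$. This proves the claim.

Apply the claim repeatedly, starting from $\lambda^1=0$. Each support size occurs at most once, so the total number of steps is at most $\sum_{j=1}^m(j+1)=m(m+3)/2$. □

## 5 Termination with Repeated Singular Values

When $Q$ has a repeated eigenvalue, the factors $1-\delta\mu_i$ cannot distinguish between directions in its eigenspace. For Theorem 2, we work near a minimizer instead.

A continuously differentiable function on a Euclidean space is **piecewise quadratic** if the space is a finite union of polyhedra on each of which the function agrees with a polynomial of degree at most two. Its gradient is then Lipschitz. We call such a function **conic** if, in addition, $f(sx)=s^2f(x)$ for all $s\ge0$.

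We need one observation: if $f$ is piecewise quadratic and $\nabla f(p)=0$, then $f(p+\cdot)-f(p)$ agrees near $0$ with a conic function. To see this, discard the polyhedra that have empty interior or do not contain $p$. The remaining ones cover a neighborhood of $p$, and near $p$ each of them is a cone with vertex $p$. On each, $f-f(p)$ is a quadratic form in $x-p$.

The following lemma does not assume convexity, which would be lost in the induction.

**Lemma 10.** *Let $f$ be conic. From any starting point, a point with $f\le0$ can be reached by finitely many steps of positive size, none of which increases the norm.*

*Proof.* We use induction on the dimension, the case of dimension zero being trivial. Let $U$ be the set of points reachable by such steps, including the starting point, and suppose that $f>0$ on $U$. Then $0\notin U$. Put

$$\mu=\inf_{x\in U}\frac{2f(x)}{\|x\|^2}\ge0,\qquad q(x)=f(x)-\frac\mu2\|x\|^2.$$

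We shall use the positive homogeneity of $\nabla f$ and Euler's identity $\langle x,\nabla f(x)\rangle=2f(x)$.

We first prove that

$$x_n\in U,\quad v_n:=\frac{x_n}{\|x_n\|}\to e,\quad q(e)=0\quad\Longrightarrow\quad\nabla f(e)=\mu e.\tag{5}$$

Suppose that $\mu>0$. Since $\langle e,\nabla f(e)\rangle=\mu$, we have $\|e-\delta\nabla f(e)\|<1$ for every small $\delta>0$. For such $\delta$ and large $n$, it follows that $x_n-\delta\nabla f(x_n)\in U$. Passing to the limit gives $q(e-\delta\nabla f(e))\ge0=q(e)$. Differentiating at $\delta=0$, we find

$$0\ge\langle\nabla f(e)-\mu e,\nabla f(e)\rangle=\|\nabla f(e)-\mu e\|^2.$$

Suppose instead that $\mu=0$ and $\nabla f(e)\ne0$. Then $\delta_n=2f(v_n)/\|\nabla f(v_n)\|^2$ is positive and tends to zero. If $L$ is a Lipschitz constant of $\nabla f$, then for large $n$,

$$
\begin{aligned}
\|v_n-\delta_n\nabla f(v_n)\|^2&=1-2\delta_nf(v_n)<1,\\
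f(v_n-\delta_n\nabla f(v_n))&\le(L\delta_n-1)f(v_n)<0.
\end{aligned}
$$

The step of size $\delta_n$ from $x_n$ thus leads to a point of $U$ where $f<0$, a contradiction. This proves (5).

Next, $q>0$ on $U$. For $\mu=0$ this is our assumption. If $\mu>0$ and $q(x)=0$ for some $x\in U$, then (5), applied to a constant sequence, gives $\nabla f(x)=\mu x$. The step of size $1/\mu$ would then put $0$ in $U$.

By compactness, there are $x_n$ and $e$ satisfying the hypotheses of (5). Then $q(e)=0$ and $\nabla q(e)=0$. By the observation above, there are a conic function $\tilde f$ on $e^\perp$ and a number $\varepsilon>0$ such that $q(e+y)=\tilde f(y)$ for all $y\perp e$ with $\|y\|<\varepsilon$. Homogeneity gives $q(se+z)=\tilde f(z)$ whenever $z\perp e$ and $\|z\|<\varepsilon s$. Hence

$$\nabla f\big(s(e+y)\big)=s\big(\mu(e+y)+\nabla\tilde f(y)\big),\qquad s>0,\ \|y\|<\varepsilon.$$

For any $\tilde\delta>0$, the step of size $\tilde\delta/(1+\mu\tilde\delta)$ for $f$ therefore acts by

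$$s(e+y)\longmapsto\frac{s}{1+\mu\tilde\delta}\Big(e+y-\tilde\delta\nabla\tilde f(y)\Big).\tag{6}$$

For large $n$, we can write $x_n=s(e+y)$ with $s>0$, $y\perp e$ and $\|y\|<\varepsilon$. By the induction hypothesis, finitely many steps for $\tilde f$, none increasing the norm, lead from $y$ to a point where $\tilde f\le0$. Formula (6) lifts them to steps for $f$ that do not increase the norm. These end at a point of $U$ where $q\le0$, a contradiction. □

Theorem 2 is a special case of the following statement about gradient descent.

**Proposition 11.** *Let $f:\mathbb R^m\to\mathbb R$ be convex, with a Lipschitz gradient and a minimizer. Suppose that either*

*(a) $f$ is piecewise quadratic, or*

*(b) $f$ is twice differentiable at a minimizer, and its Hessian $H$ there has $m$ distinct positive eigenvalues.*

*Then, from every starting point, finitely many steps of positive size lead to a minimizer.*

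*Proof.* (a) By Lemma 4(c), gradient descent with a small constant step size converges to a minimizer $p$. On some ball about $p$, the function $f-f(p)$ agrees with a translate of a conic function. Run the iteration until it enters this ball, and then apply Lemma 10. The resulting steps stay in the ball and reach a point where $f\le f(p)$.

(b) The minimizer is unique, and we take it to be $0$. Use coordinates in which $H=\operatorname{diag}(\nu_1,\dots,\nu_m)$. Let $U$ be the set of points reachable in finitely many steps, and suppose that $0\notin U$. By Lemma 4(c), $0$ lies in the closure of $U$. Among all limits

$$v=\lim_{n\to\infty}\frac{x_n}{\|x_n\|},\qquad x_n\in U,\quad x_n\to0,\tag{7}$$

choose one whose support $I$ is maximal under inclusion. Let $P$ be the projection onto the coordinates outside $I$.

Let $B$ be a box as in Lemma 8 for $\{\nu_i\}_{i\in I}$, and let $z_n(\delta)$ be the point obtained from $x_n$ by the steps listed in $\delta\in B$. Since $\nabla f(x)=Hx+o(\|x\|)$, we have

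$$z_n(\delta)/\|x_n\|\to p_\delta(H)v\qquad\text{uniformly on }B.$$

In particular, $Pz_n(\delta)=o(\|x_n\|)$. Consider the system

$$(z_n(\delta))_i=\|Pz_n(\delta)\|,\qquad i\in I.\tag{8}$$

After division by $\|x_n\|v_i$, its $i$th equation reads $p_\delta(\nu_i)=o(1)$, with a continuous right-hand side that tends to zero uniformly on $B$. By Lemma 8, the system has a solution for all large $n$.

The corresponding points $z_n$ belong to $U$ and tend to $0$. They are nonzero, so (8) implies

$$(z_n)_i=\|Pz_n\|=\|z_n\|/\sqrt{|I|+1}>0,\qquad i\in I.$$

Any cluster point of $z_n/\|z_n\|$ is then a limit of the form (7) whose support strictly contains $I$. This contradicts the choice of $I$. □

*Proof of Theorem 2.* Apply Proposition 11 to $G$ and use Lemma 4. In case (a),

$$G(\lambda)=\frac12\sum_i\big(|(\mathcal A^*\lambda)_{ii}|-\tau\big)_+^2-\langle b,\lambda\rangle$$

is piecewise quadratic. □

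The last proof follows the saturation technique of geometric control theory [7], which enlarges the set of available motions by taking compositions and limits.

*Proof of Theorem 3.* Put $c=Q^{-1}b$, $x=\lambda-c$ and $g(x)=\nabla G(c+x)$. Ordinary and unthresholded iterations act by

$$x\mapsto x-\delta g(x)\qquad\text{and}\qquad x\mapsto x-\delta Qx,$$

respectively. We allow $\delta=0$, since such iterations can be deleted at the end.

For any real function $\varphi$, the map $\varphi(Q)$ is a composition of at most $m+1$ unthresholded iterations. Indeed, if $\nu_i$ are the distinct eigenvalues of $Q$, then Lemma 8 solves $(1-R\nu_i)p_\delta(\nu_i)=\varphi(\nu_i)$ for large $R$. This applies in particular to $Q$, $Q^{-1}$ and all scalar multiples of the identity.

Call a continuous map $F:\mathbb R^m\times\mathbb R^d\to\mathbb R^m$ **$N$-attainable** if, on every compact set, $F(x,t)$ can be approximated uniformly by compositions of $N$ iterations applied to $x$, where the types of the iterations do not depend on $(x,t)$ and the step sizes are continuous nonnegative functions of $t$. This property is preserved, with the same $N$, by continuous substitutions for $t$ and by locally uniform limits. It is also preserved by composition in $x$, with the values of $N$ added, because continuous maps are uniformly continuous on compact sets.

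We construct linearly independent vectors $v_1,v_2,\dots$ such that

$$(x,t)\mapsto x+\sum_{i=1}^jt_iv_i\tag{9}$$

is $N_j$-attainable, where $N_0=0$ and $N_{j+1}=5N_j+4m+6$. Given $v_1,\dots,v_j$, let $V_j$ be their span, and let $v\in V_j$.

Composing $Q^{-1}$, the translation by $tv$, and $Q$ shows that $x+tQv$ is $(N_j+2m+2)$-attainable.

Next, fix $\eta\ne0$ and perform five operations: multiply by $\eta$, add $v$, take an ordinary step of size $(-\eta t)_+$, subtract $v$, and divide by $\eta$. This shows that

$$(x,t)\mapsto x-\frac{(-\eta t)_+}{\eta}\,g(v+\eta x)$$

is $(2N_j+2m+3)$-attainable. The limits of this map as $\eta\uparrow0$ and $\eta\downarrow0$ are $x+t_+g(v)$ and $x-(-t)_+g(v)$. Their composition $x+tg(v)$ is therefore $(4N_j+4m+6)$-attainable.

If $Qv$ or $g(v)$ lies outside $V_j$ for some $v\in V_j$, take that vector as $v_{j+1}$. The preceding bounds give the required attainability of (9) for $j+1$. The construction stops at some $d\le m$, and the subspace $V=V_d$ satisfies $QV\subset V$ and $g(V)\subset V$.

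By coercivity, $G(c+\cdot)$ has a minimizer $x^\star=\sum_it_i^\star v_i$ on $V$. Since $g(x^\star)\in V\cap V^\perp$, we have $g(x^\star)=0$.

Now use at most $m+1$ unthresholded iterations to move to $x=0$. Follow them by an approximation of (9) with $j=d$, on the cube $\|t-t^\star\|_\infty\le1$. Both types of iteration preserve $V$, so the endpoint has the form $\sum_ih_i(t)v_i$ with $h$ continuous. A sufficiently accurate approximation gives $\|h(t)-t\|_\infty<1$ on the cube. By the Poincaré–Miranda theorem, $h(t)=t^\star$ for some $t$. The endpoint is then exactly $x^\star$, and thresholding gives $X^\star$ as in Lemma 4(b).

Finally, $N_j=(m+\frac32)(5^j-1)$, so the number of iterations is at most $m+1+N_m\le(m+2)5^m$. □

## Appendix. Proof of Lemma 6

Take the following vectors $a_l$, weights $w_l$ and levels $c_l$.

| $l$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_l$ | $(1,1)$ | $(1,-1)$ | $(1,0)$ | $(1,-2)$ |
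| $w_l$ | $2$ | $1$ | $1$ | $3$ |
| $c_l$ | $4$ | $1$ | $2$ | $9/2$ |

Let $\mathcal A^*z$ be the diagonal matrix in which the entry $\langle a_l,z\rangle/(2c_l)$ is repeated $4w_lc_l^2$ times, for $l=1,\dots,4$. With $\tau=\frac12$ and $b=(6,0)$, we obtain

$$\nabla G_0(z)=\sum_{l=1}^4w_l\,\mathcal D_{c_l}(\langle a_l,z\rangle)\,a_l-b,\qquad Q=\sum_{l=1}^4w_la_la_l^{\mathsf T}=\begin{pmatrix}7&-5\\-5&15\end{pmatrix}.$$

The eigenvalues $11\pm\sqrt{41}$ of $Q$ are distinct and smaller than $18$. No eigenvector is orthogonal to $b$, because $Q$ is not diagonal.

At $z^\star=(4,1)$, the gradient equals $2a_1+2a_2+2a_3-b=0$. Near this point, $G_0$ is quadratic with the positive definite Hessian $\sum_{l\le3}w_la_la_l^{\mathsf T}$. Hence $z^\star$ is the only minimizer. For $z=(t,0)$ with $0\le t\le1$, all four thresholded terms vanish. This proves (a).

For $t\ge0$, write $\nabla G_0(t,0)=(g_1,g_2)$. Then $\chi(t,0)=-g_1-(t-4)g_2$, and substitution gives

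$$
\chi(t,0)=\begin{cases}
6,&0\le t\le1,\\
(t-3)^2+2,&1\le t\le2,\\
(t-\frac72)^2+\frac34,&2\le t\le4,\\
\frac54-(t-\frac72)^2,&4\le t\le\frac92,\\
5(t-\frac{47}{10})^2+\frac1{20},&t\ge\frac92.
\end{cases}
$$

This function is continuous and positive, and $\chi(t,0)/t^2\to5$ as $t\to\infty$. Part (b) follows. □
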